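# Sketch & Project Methods for Linear Feasibility Problems: Greedy Sampling at the Average & Acceleration Without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sampling and over-relaxation alone can accelerate the *Sketch & Project* method for linear inequalities. Our randomized rule selects the constraint most violated by a running average. Consider a consistent system in $n$ unknowns with an exact family of sketches, and let $\mu$ be the constant that gives the max-distance rule its bound of $O(1/\mu)$ iterations per digit. With a constant projection parameter chosen from $n$ and $\mu$, the new rule needs $\tilde O(n+\sqrt{n/\mu})$ iterations per digit of mean-square accuracy, for any number of constraints. Without momentum, every rule needs $\Omega(\min\{1/\mu,\sqrt{n/\mu}\})$ iterations to halve the distance in the worst case. For reflections from a randomly perturbed start, a weighted Cesaro average has sketched loss $\tilde O(n/k^2)$ with high probability. A version of the rule on a grid minimizes any normalized $1$-Lipschitz convex function with a minimizer in the unit ball to accuracy $\varepsilon$. It uses $\tilde O(\sqrt n/\varepsilon)$ first-order queries and $O(n\log(n/\varepsilon))$ bits of memory. For $\varepsilon$ well below $n^{-1/2}$, this improves on the $\varepsilon^{-2}$ queries of the subgradient method with the same order of memory.

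## 1 Introduction

This paper concerns the linear feasibility problem

$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m. \tag{1}$$

The relaxation method of Agmon [2] and Motzkin and Schoenberg [24] picks a violated inequality and moves $\delta$ times the distance to its hyperplane, where $0<\delta\le2$. *Sketch & Project* (SP) methods [13, 25] also allow nonnegative combinations of the inequalities.

Much of the literature studies how to pick the inequality. Standard choices are the max-distance rule [11, 24], random sampling [18], the most violated inequality of a random sample [10], and capped sampling [12]. Morshed and Noor-E-Alam [22] unified these rules in a general metric and added heavy ball momentum. Their experiments show gains from both greedy sampling and momentum. Their bounds, however, are at best of order $1/\mu$ iterations per digit, which is the classical bound for the max-distance rule.

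For linear equations, square-root rates are known through Nesterov's technique [17, 19], and through over-relaxation for consistently ordered matrices [31]. For inequalities, they are known for methods outside the SP family, such as smoothing [26] and variance-reduced primal-dual methods [6]. Heavy ball momentum with small independent samples does not give them in general, even for least squares [23].

We ask how fast the basic SP iteration can be under the best sampling rule. In the worst case the answer is $\min\{1/\mu,\sqrt{n/\mu}\}$ iterations per halving of the distance, up to the square root of a logarithm. The accelerated rate comes from taking $\delta$ close to $2$ and applying the max-distance rule to a randomly weighted average.

The analysis does not depend on the number of constraints, and the idea extends to general nonsmooth convex functions. There it bears on the question of Woodworth and Srebro [30] of how many queries are needed when memory is limited.

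### 1.1 Outline

Section 2 reviews the closest work and lists our contributions. Section 3 fixes the assumptions, Section 4 gives the sampling rule, and Section 5 states its two main properties. Section 6 contains the theorems and Section 7 concludes. The proofs are in the appendices.

### 1.2 Notation

We write $s^+=\max\{s,0\}$ and $s^-=(-s)^+$. The ball with center $x$ and radius $R$ is $\mathbb B(x,R)$. The feasible region of (1) is $\mathcal X$, and $d(x)$ is the distance from $x$ to $\mathcal X$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. We put $\eta=\delta(2-\delta)$.

## 2 Preliminaries & Our Contributions

**Adaptive Sketch & Project (ASP).** Fix a positive definite matrix $B$ and sketching vectors $S_1,\dots,S_q\in\mathbb R^m_+$. The ASP method of [22] is

$$x_{k+1}=x_k-\delta\,\frac{[S_{i_k}^T(Ax_k-b)]^+}{\|A^TS_{i_k}\|^2_{B^{-1}}}\,B^{-1}A^TS_{i_k}, \tag{2}$$

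where a sampling rule chooses $i_k$. For the rules studied there, the expected squared distance contracts by a factor $1-\eta\mu_1$, where $\mu_1\le\mu$ depends on the rule. The loss of the Cesaro average is $O(1/k)$.

**Limited memory.** The subgradient method minimizes a normalized Lipschitz convex function with $O(\varepsilon^{-2})$ queries and nearly linear memory. Cutting-plane methods use $\tilde O(n)$ queries and quadratic memory, and that query count requires superlinear memory [20]. Recursive cutting planes improve on the subgradient method at linear memory, but only for exponentially small $\varepsilon$ [4].

For feasibility with an oracle that returns only a separating direction, little improvement is possible. Blanchard [3] proved that for $\varepsilon\ge e^{-n^{o(1)}}$ and $0\le c\le1/4$, a randomized algorithm needs either $n^{1+c}$ bits or $n^{-2c}\varepsilon^{-2(1-4c)+o(1)}$ queries.

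**Ideas that we borrow.**

- Evaluating subgradients at a running average appears in [9, 27]. Averages of random reflections were used for equations in [29].
- Our random weights follow the clock of the bouncy particle sampler [5, 28].
- Lemma 5.1 adapts an identity used to study hard-sphere collisions [15].
- Lemma 5.2 is a time-reversal argument in the manner of Jarzynski [16] and Crooks [8].
- An error of order $\sqrt n/k$ after $k$ changes of the iterate is known in online learning against oblivious adversaries [1]. It fails against adaptive ones [7]. Our constraints are selected adaptively, so those upper bounds do not apply.

### 2.1 Summary of Our Contributions

**Accelerated linear rate.** The iterates of (2) converge at a square-root rate under the new rule (Theorem 6.1). They keep the classical property that the distance to every feasible point never increases.

**Lower bound.** In the worst case, no sampling rule for (2) improves on the better of this rule and the max-distance rule by more than the square root of a logarithm (Theorem 6.2).

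| Sampling rule | Iterations per halving of the distance | Reference |
|---|---|---|
| Uniform, greedy, capped, max-distance | $O(1/\mu_1)$, with $\mu_1\le\mu$ | [22] |
| Greedy at the average | $O(n\ell+\sqrt{n\ell/\mu})$, with $\ell=\log(en/\mu)$ | Theorem 6.1 |
| Any rule for (2), worst case | $\Omega(\min\{1/\mu,\sqrt{n/\mu}\})$ | Theorem 6.2 |

**Sub-linear rate and certificates.** With $\delta=2$ and no tuning, the average has loss $\tilde O(n/k^2)$ with high probability (Theorem 6.3). On a possibly inconsistent system, the method either achieves this rate or certifies that a given ball contains no solution (Theorem 6.4).

**Fewer queries with linear memory.** A randomized method solves normalized Lipschitz convex minimization with $\tilde O(\sqrt n/\varepsilon)$ queries and $O(n\log(n/\varepsilon))$ bits (Theorem 6.5). We know of no earlier method with this memory that improves the exponent of $\varepsilon^{-2}$ at polynomially small accuracies.

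For explicitly given matrices, we do not claim a better arithmetic running time than [6, 26].

## 3 Technical Tools

### 3.1 Assumptions

We assume that $A^TS_i\ne0$ for all $i$. We also assume that the sketches are *exact*, meaning that the $q$ sketched inequalities define $\mathcal X$. This holds, for example, when $q=m$ and $S_i=e_i$. Consistency is assumed only where stated.

### 3.2 Function $f(x)$

Use $B^{1/2}x$ as the variable and scale each sketched inequality to have a unit normal $a_i$. Its residual $r_i$ is then an affine function with gradient $a_i$, and (2) becomes

$$x_{k+1}=\mathcal T_{i_k}(x_k),\qquad \mathcal T_i(x)=x-\delta\,r_i(x)^+a_i .$$

All norms and balls below are Euclidean in these coordinates. They correspond to the $B$-norm in the original ones. Define

$$\theta(x)=\max_i r_i(x)^+,\qquad f(x)=\tfrac12\theta(x)^2 ,$$

and let $i(x)$ be the smallest index maximizing $r_i(x)$. The function $f$ is the sketched loss of the max-distance rule in [22].

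The function $\theta$ is $1$-Lipschitz. If $\mathcal X\neq\emptyset$, Hoffman's theorem [14] gives $\mu\in(0,1]$ such that

$$\sqrt\mu\,d(x)\le\theta(x)\le d(x)\qquad\text{for all }x. \tag{3}$$

Any $\mu$ satisfying (3) may be used below.

## 4 Algorithms

The rule keeps a randomly perturbed copy $y_k$ of the iterate. It also keeps a weighted average $z_k$ of $z_0,y_0,\dots,y_{k-1}$, with total weight $t_k$.

> **Algorithm 1: ASP with greedy sampling at the average.**
>
> Input: $x_0$ with $\theta_0=\theta(x_0)>0$, and parameters $\delta\in(1,2]$, $\alpha\in(0,1]$.
>
> Draw $y_0,z_0$ independently and uniformly from $\mathbb B(x_0,\alpha\theta_0)$. Set $t_0=1/\theta_0$.
>
> For $k=0,1,\dots$, halt if $y_k\in\mathcal X$. Otherwise execute iteration $k$:
>
> 1. For $t\ge t_k$, let $z(t)=\dfrac{t_kz_k+(t-t_k)y_k}{t}$ and $\varphi_k(t)=t^2f(z(t))$.
> 2. Draw an independent exponential variable $E_k$ of mean $1$. Let $t_{k+1}$ be the largest $t$ with $\varphi_k(t)\le\min\varphi_k+E_k$.
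> 3. Set $z_{k+1}=z(t_{k+1})$ and $i_k=i(z_{k+1})$.
> 4. Set $x_{k+1}=\mathcal T_{i_k}(x_k)$ and $y_{k+1}=\mathcal T_{i_k}(y_k)$.

The quantity $t\,r_i(z(t))=t_kr_i(z_k)+(t-t_k)r_i(y_k)$ is affine in $t$. Hence $\varphi_k$ is convex. It tends to infinity when $y_k\notin\mathcal X$, so Step 2 is well defined.

**Remark 4.1.** Minimizing $\varphi_k$ amounts to a linear program in two variables, which takes $O(q)$ operations [21]. Then $t_{k+1}$ is found by a ratio test:

$$t_{k+1}=t_k+\min_{i:\ r_i(y_k)>0}\frac{\sqrt{2(\min\varphi_k+E_k)}-t_kr_i(z_k)}{r_i(y_k)} .$$

An iteration therefore costs a constant multiple of a max-distance iteration. If the $a_i$ and their Gram matrix are stored, the cost is $O(q+n)$.

## 5 Function $f(x)$ & Greedy Sampling at the Average

The rule has two properties. The weight $t_k$ grows at least linearly in $k$, while $t_k^2f(z_k)$ stays of order $n$, up to logarithms, for $\delta$ close enough to $2$. Together they give $f(z_k)=\tilde O(n/k^2)$. Neither lemma assumes consistency. Write

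$$\rho_k=r_{i_k}(y_k),\qquad G_k=t_k^2\|z_k-y_k\|^2 .$$

**Lemma 5.1.** *Almost surely, every executed iteration has $\rho_k>0$ and*

$$G_{k+1}-G_k=t_{k+1}^2\big(2\delta\rho_k\,\theta(z_{k+1})-\eta\rho_k^2\big). \tag{4}$$

*If $k$ iterations are executed and $\|z_j-y_j\|\le\Delta$ for all $j\le k$, then*

$$\Big(\sum_{j<k}\sqrt{E_j}\Big)^2\le\frac{t_k^2}{2\delta}\Big(2\Delta^2+\eta\sum_{j<k}\rho_j^2\Big). \tag{5}$$

*Proof.* See Appendix B.1.

**Lemma 5.2.** *Let $\mathcal B$ be a fixed ball of radius $D$ that contains $\mathbb B(x_0,\alpha\theta_0)$, and suppose that $\theta\le M$ on $\mathcal B$. Let $0<\beta<1$. With probability at least $1-\beta$,*

$$t_k^2f(z_k)\le2+2\log\frac M{\theta_0}+2n\log\frac D{\alpha\theta_0}+(n+3)\log(\theta_0t_k)+2k\log\frac1{\delta-1}+\log\frac1\beta \tag{6}$$

*for every $k\ge1$ such that $k$ iterations are executed and $y_0,\dots,y_{k-1}\in\mathcal B$.*

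*Proof.* See Appendix B.2.

## 6 Main Results

### 6.1 Convergence Results for the ASP Method

**Theorem 6.1.** *Suppose that $\mathcal X\ne\emptyset$ and that $\mu$ satisfies (3). Set*

$$\Lambda=100\,n\log\frac{en}\mu,\qquad K=\Big\lceil2\Lambda+100\sqrt{\Lambda/\mu}\Big\rceil,\qquad\delta=2-\frac\Lambda K,\qquad\alpha=10^{-5}.$$

*Run (2) in epochs of $K$ iterations. In each epoch that begins at an infeasible iterate, choose the indices by a fresh run of Algorithm 1 from that iterate. If the run halts, complete the epoch with arbitrary indices. Then, for every $x_0$ and $k$,*

$$\mathbb E\big[d(x_k)^2\big]\le(1-10^{-4})^{\lfloor k/K\rfloor}\,d(x_0)^2 .$$

*Proof.* See Appendix B.3.

Only the memory of the sampling rule is reset between epochs. Every change of $x_k$ is an ordinary step (2). We have not optimized the constants.

**Theorem 6.2.** *For every $n\ge2$ and $\mu\in(0,1]$, there are a consistent system in $\mathbb R^n$ satisfying (3), with $B=I$ and $S_i=e_i$, and a point $x_0$ with the following property. Run (2) with any indices and any parameters $\delta_j\in[0,2]$. If a convex combination $z$ of $x_0,\dots,x_k$ has $d(z)\le d(x_0)/2$, then*

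$$k\ge\frac17\min\Big\{\frac1\mu,\sqrt{\frac n\mu}\Big\}.$$

*Proof.* See Appendix B.4.

The max-distance rule with $\delta=1$ halves the distance in $O(1/\mu)$ iterations. Using it when $\Lambda\ge1/\mu$, and Theorem 6.1 otherwise, matches the lower bound within a factor $O(\sqrt{\log(e/\mu)})$.

### 6.2 Cesaro Average

In the next two theorems, if Algorithm 1 halts at $y_j$, we set $y_k=z_k=y_j$ for all $k>j$.

**Theorem 6.3.** *Suppose that $\mathcal X\ne\emptyset$ and let $R=d(x_0)>0$. Run Algorithm 1 with $\delta=2$ and $\alpha=1$. For every $k\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta-e^{-k/14}$,*

$$f(z_k)\le\frac{81R^2}{k^2}\Big(4n\log\frac{9kR}{\theta_0}+\log\frac1\beta\Big). \tag{7}$$

*Proof.* See Appendix B.5.

Here the algorithm needs no knowledge of $\mu$, $R$ or $k$.

### 6.3 Certificates of Feasibility & Infeasibility

**Theorem 6.4.** *Let the system be consistent or not, and fix $R\ge\theta_0$. Run Algorithm 1 with $\delta=2$ and $\alpha=1$. For every $k\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta-e^{-k/14}$, either (7) holds or $\|y_j-x_0\|>3R$ for some $j\le k$. For the first such $j$,*

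$$\sum_{l<j}\rho_l\,r_{i_l}(x)>0\qquad\text{for all }x\in\mathbb B(x_0,R).$$

*Thus the positive multipliers $\rho_l$ certify that this ball contains no feasible point.*

*Proof.* See Appendix B.5.

If $\mathcal X$ has interior, the method can also give an exactly feasible point. Suppose that $x_0\notin\mathcal X$ and that $\mathcal X$ contains a ball of known radius $\varrho$, centered within distance $R$ of $x_0$. Apply Theorem 6.3 to the tightened system $r_i+\varrho\le0$. With high probability, $z_k\in\mathcal X$ for $k=\tilde O(\sqrt n\,R/\varrho)$. The classical bound is of order $(R/\varrho)^2$.

### 6.4 Convex Minimization with Linear Memory

Let $g:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz. A first-order oracle returns $g(x)$ and a subgradient, which is a fixed function of the query $x$. Following [20, 30], memory is the number of bits kept from one query to the next. Computation between queries is unrestricted and may use fresh randomness.

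**Theorem 6.5.** *Let $0<\varepsilon\le1/2$. There is a randomized algorithm that uses $O(n\log(n/\varepsilon))$ bits of memory and*

$$O\Big(\frac{\sqrt n}{\varepsilon}\log^4\frac n\varepsilon\Big)$$

*queries, and has the following guarantee. If $|g(0)|\le1$ and $g$ has a global minimizer in $\mathbb B(0,1)$, then with probability at least $2/3$ the output $z$ satisfies $g(z)\le\min g+\varepsilon$.*

*Proof.* See Appendix B.6.

In particular, suppose that $\mathcal X\subseteq\mathbb B(0,1)$ contains a ball of radius $\varepsilon$, and take $g=\max_ir_i$. A feasible point is then found with nearly linear memory and $\tilde O(\sqrt n/\varepsilon)$ requests for the inequality of largest residual. By the lower bound of [3], an arbitrary separating direction does not allow this. With limited memory, the greedy oracle is therefore polynomially stronger than a separation oracle.

### 6.5 Special Cases

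**Kaczmarz–Motzkin.** Take $B=I$, $S_i=e_i$ and unit rows. Let $L$ be the Hoffman constant in $d(x)\le L\|(Ax-b)^+\|$. Then (3) holds with $\mu=1/(mL^2)$. Theorem 6.1 gives $\tilde O(n+\sqrt{mn}\,L)$ iterations per digit, compared with $O(mL^2)$ in [10, 18, 22].

**Coordinate descent.** Take $B=A\succ0$ with unit diagonal, and $S_i=e_i$. The Gram matrix of the $a_i$ is $A$, so an iteration costs $O(n)$.

To find $\mu$, write $x$ minus its projection onto $\mathcal X$ as $\sum_iw_ia_i$, where $w\ge0$ is supported on the constraints active at the projection. Then

$$d(x)^2=\sum_iw_ir_i(x)\le\|w\|_1\theta(x),\qquad d(x)^2=w^TAw\ge\frac{\lambda_{\min}(A)}n\|w\|_1^2 .$$

Hence (3) holds with $\mu=\lambda_{\min}(A)/n$. Theorem 6.1 gives $\tilde O(n/\sqrt{\lambda_{\min}(A)})$ coordinate updates per digit.

## 7 Conclusions

Greedy sampling at a randomly weighted average, combined with over-relaxation, gives the basic SP method a square-root rate on every consistent system with exact sketches. Together with the max-distance rule, it is nearly optimal among all sampling rules for (2). The same idea reduces the query complexity of nonsmooth convex minimization with linear memory.

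Our lower bound does not cover methods with momentum, and we do not know whether Theorem 6.5 is optimal. It also remains open whether the logarithms or the randomness can be removed. We report no numerical experiments.

## Appendix A. Preliminary results

**Lemma A.1.** *For $0\le\delta\le2$, the map $\mathcal T_i$ is nonexpansive, and for all $x,w$,*

$$\|\mathcal T_i(x)-w\|^2=\|x-w\|^2-\eta\,(r_i(x)^+)^2+2\delta\,r_i(x)^+r_i(w). \tag{8}$$

*In particular, a step does not increase the distance to any feasible point. If $\mathcal X\neq\emptyset$, then $d(\mathcal T_i(x))^2\le d(x)^2-\eta(r_i(x)^+)^2$.*

*Proof.* The map changes only the coordinate $s=r_i(x)$, and it does so by the $1$-Lipschitz function $s\mapsto s-\delta s^+$. For (8), expand the square and use $\langle a_i,x-w\rangle=r_i(x)-r_i(w)$. ∎

**Lemma A.2.** *For independent exponential variables of mean $1$, we have $\mathbb P\big(\sum_{j<k}\sqrt{E_j}<k/2\big)\le e^{-k/14}$.*

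*Proof.* We have $\mathbb E\sqrt{E_j}=\sqrt\pi/2$, and $e^{-v}\le1-v+v^2/2$ for $v\ge0$. So $\mathbb E\,e^{-s\sqrt{E_j}}\le e^{-s\sqrt\pi/2+s^2/2}$ for $s\ge0$. Apply Markov's inequality with $s=(\sqrt\pi-1)/2$, for which $s^2/2>1/14$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 5.1

The convex function $t\mapsto\frac12\big((t\,r_{i_k}(z(t)))^+\big)^2$ lies below $\varphi_k$ and touches it at $t_{k+1}$. Its derivative there,

$$\lambda_k=t_{k+1}\,\theta(z_{k+1})\,\rho_k ,$$

is therefore a subderivative of $\varphi_k$.

Let $t^*$ minimize $\varphi_k$. Almost surely $E_k>0$, so $t_k\le t^*<t_{k+1}$ and

$$E_k=\varphi_k(t_{k+1})-\varphi_k(t^*)\le\lambda_k(t_{k+1}-t^*).$$

It follows that $\lambda_k$, $\theta(z_{k+1})$ and $\rho_k$ are positive, and that

$$E_k\le\lambda_k(t_{k+1}-t_k). \tag{9}$$

The definition of the average gives $t_{k+1}(z_{k+1}-y_k)=t_k(z_k-y_k)$. Also $y_{k+1}=y_k-\delta\rho_ka_{i_k}$ and $\langle a_{i_k},z_{k+1}-y_k\rangle=\theta(z_{k+1})-\rho_k$. Hence

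$$G_{k+1}=G_k+t_{k+1}^2\big(2\delta\rho_k(\theta(z_{k+1})-\rho_k)+\delta^2\rho_k^2\big),$$

which is (4).

Divide (4) by $t_{k+1}$, sum by parts, and use $0\le G_j\le\Delta^2t_j^2$:

$$2\delta\sum_{j<k}\lambda_j\le\frac{G_k}{t_k}+\sum_{j=1}^{k-1}G_j\,\frac{t_{j+1}-t_j}{t_jt_{j+1}}+\eta t_k\sum_{j<k}\rho_j^2\le t_k\Big(2\Delta^2+\eta\sum_{j<k}\rho_j^2\Big).$$

By (9) and the Cauchy–Schwarz inequality, $(\sum_{j<k}\sqrt{E_j})^2\le t_k\sum_{j<k}\lambda_j$. This proves (5). ∎

### B.2 Proof of Lemma 5.2

Regard the weight $t$ as time. Use the state $w=(u,y)\in\mathbb R^{2n}$, where $u=tz$, and define

$$V(t,w)=t^2f(u/t),\qquad\lambda(t,w)=t\,\theta(u/t)\,r_{i(u/t)}(y).$$

**Step 1: paths with prescribed jump times.** Fix $T>t_0$ and a list $s=(s_1<\dots<s_N)$ in $(t_0,T)$, with $N\ge0$. From an initial state $w_0$, define a path on $[t_0,T]$ as follows. Between the listed times, $y$ is constant and $\dot u=y$. At time $s_j$, replace $y$ by $y-\delta r_i(y)a_i$ with $i=i(u/s_j)$, whatever the sign of $r_i(y)$. These paths have three properties.

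1. The map $w_0\mapsto w(T)$ is a Borel bijection that multiplies Lebesgue measure by $(\delta-1)^N$. Indeed, the motion between jumps is a shear. A jump fixes $u$ and, for each $u$, acts on $y$ by an affine bijection of determinant $1-\delta$. Fubini's theorem gives the claim.
2. Each jump multiplies $\lambda$ by $1-\delta$.
3. Along the path, $V$ is continuous. Between jumps it is convex in $t$ with subderivative $\lambda$, as in Appendix B.1. Hence $V(T)-V(t_0)=\int_{t_0}^T\lambda\,dt$.

**Step 2: the forward density.** By convexity, $\int_{t_k}^t(\varphi_k')^+$ is zero up to a minimizer of $\varphi_k$ and equals $\varphi_k(t)-\min\varphi_k$ afterwards. Step 2 of the algorithm thus gives

$$\mathbb P(t_{k+1}>t\mid\text{past})=\exp\Big(-\int_{t_k}^t\lambda^+\Big),$$

with the integral taken along the path without further jumps. If $y_k\in\mathcal X$, then $\lambda^+=0$ from then on, in agreement with halting.

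Given $w_0$, the vector $(t_1,\dots,t_{N+1})$ therefore has sub-probability density $L\,\lambda(T)^+$ at $(s,T)$, where

$$L=\prod_{j=1}^N\lambda(s_j-)^+\ \exp\Big(-\int_{t_0}^T\lambda^+\Big).$$

Here $\lambda(s_j-)$ and $\lambda(s_j+)$ denote the values of $\lambda(s_j,\cdot)$ at the states before and after the jump. Where $L>0$, every jump uses a positive residual, so the path of Step 1 is the algorithm's path.

**Step 3: the backward density.** Define

$$\tilde L=\prod_{j=1}^N\lambda(s_j+)^-\ \exp\Big(-\int_{t_0}^T\lambda^-\Big).$$

Fix the final state $w(T)$. Consider the process that runs backward in time from it, jumps with intensity $\lambda^-$, and applies the inverse jump maps. Then $\tilde L$ is the density for this process to jump exactly at the times $s$. Different values of $N$ are disjoint events, so

$$\sum_{N\ge0}\int\tilde L\,ds\le1\qquad\text{for each fixed }w(T). \tag{10}$$

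Properties 2 and 3 give

$$\tilde L=(\delta-1)^N\,e^{V(T)-V(t_0)}\,L. \tag{11}$$

**Step 4: comparing volumes.** Let $V_k=t_k^2f(z_k)$. Let $\mathcal A_k$ be the event that $k$ iterations are executed and $y_0,\dots,y_{k-1}\in\mathcal B$. Put

$$Z=\sum_{N\ge0}\mathbf 1_{\mathcal A_{N+1}}\,(\delta-1)^{2N}\,e^{V_{N+1}-V_0}\Big(\frac{t_0}{t_{N+1}}\Big)^{n+3}.$$

On $\mathcal A_{N+1}$, the state before the jump at $T=t_{N+1}$ lies in $W_T=(T\mathcal B)\times\mathcal B$, and $\lambda(T)^+\le TM^2$. The initial state is uniform on a set $W$ with

$$\frac{\operatorname{vol}W_T}{\operatorname{vol}W}=\Big(\frac T{t_0}\Big)^n\Big(\frac D{\alpha\theta_0}\Big)^{2n}.$$

Write $\mathbb EZ$ using Step 2. One factor $(\delta-1)^N$ is absorbed by (11). The other is absorbed by changing variables from $w_0$ to $w(T)$. Tonelli's theorem and (10) give

$$\begin{aligned}\mathbb EZ&\le\int_{t_0}^\infty\Big(\frac{t_0}T\Big)^{n+3}\frac{TM^2}{\operatorname{vol}W}\int_{W_T}\Big(\sum_N\int\tilde L\,ds\Big)\,dw\,dT\\&\le M^2\Big(\frac D{\alpha\theta_0}\Big)^{2n}\int_{t_0}^\infty\frac{t_0^3}{T^2}\,dT=\Big(\frac M{\theta_0}\Big)^2\Big(\frac D{\alpha\theta_0}\Big)^{2n}.\end{aligned}$$

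With probability at least $1-\beta$, every term of $Z$ is at most $1/\beta$ times this bound. Finally, $\theta(z_0)\le2\theta_0$ gives $V_0\le2$. Taking logarithms proves (6). ∎

### B.3 Proof of Theorem 6.1

It suffices to treat one epoch. Let $R=d(x_0)>0$. We show that

$$d(x_K)\le(1-1.4\cdot10^{-4})R\quad\text{with probability at least }\tfrac12. \tag{12}$$

Since $d(x_k)$ never increases, (12) gives $\mathbb E\,d(x_K)^2\le(1-10^{-4})R^2$. The theorem then follows by conditioning on the start of each epoch.

Let $x^*$ be the projection of $x_0$ onto $\mathcal X$, and put $R_1=(1+\alpha)R$. By (3) and Lemma A.1, all $y_j$ and $z_j$ lie in $\mathcal B=\mathbb B(x^*,R_1)$, and $\|x_j-y_j\|\le\alpha R$.

Apply Lemma 5.2 with $D=M=R_1$ and $\beta=1/4$, and Lemma A.2 with $k=K\ge200$. Both conclusions hold with probability at least $1/2$, and we work on this event. If the run halts within the epoch, or if $d(y_K)<0.9R$, the inequality in (12) is immediate. Assume that neither happens.

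**The weight is large.** Lemma A.1 gives

$$\eta\sum_{j<K}\rho_j^2\le R_1^2-d(y_K)^2. \tag{13}$$

Since $\delta\ge3/2$, inequality (5) with $\Delta=2R_1$ gives $K^2/4\le3R_1^2t_K^2$. Thus $t_K=sK/(3.5R)$ for some $s\ge1$.

**The average is nearly feasible.** Since $\Lambda/K\le1/2$, we have $2K\log\frac1{\delta-1}\le3\Lambda$. We also have $R/\theta_0\le\mu^{-1/2}$, $\theta_0t_j\le sK$ and $\log s\le s^2/5$. For $1\le j\le K$, inequality (6) therefore yields

$$t_j^2f(z_j)\le s^2\Big(5n+4n\log\frac{2\cdot10^5K}{\sqrt\mu}+3\Lambda\Big)\le4\Lambda s^2 .$$

For the last step, $K\le103\Lambda/\sqrt\mu$ shows that the first two terms in the bracket sum to at most $91n+8n\log(n/\mu)\le\Lambda$. Consequently,

$$t_j\,\theta(z_j)\le t_K\,\bar\varepsilon\quad(1\le j\le K),\qquad\text{where }\ \bar\varepsilon=\frac{10R\sqrt\Lambda}K\le\frac{\sqrt\mu\,R}{10}. \tag{14}$$

By (3), $d(z_K)\le0.1R$. Hence $\|z_K-y_K\|\ge0.8R$.

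**The selected residuals are large.** We have $G_K\ge0.64R^2t_K^2$ and $G_0\le4\alpha^2R^2t_K^2$. Summing (4) and using (14),

$$0.6R^2t_K^2\le G_K-G_0\le4t_K^2\,\bar\varepsilon\sum_{j<K}\rho_j .$$

So $\sum_{j<K}\rho_j\ge0.015KR/\sqrt\Lambda$. By the Cauchy–Schwarz inequality and $\eta\ge1.5\Lambda/K$,

$$\eta\sum_{j<K}\rho_j^2\ge3.3\cdot10^{-4}R^2 .$$

Now (13) gives $d(y_K)\le(1-1.5\cdot10^{-4})R$. Adding $\|x_K-y_K\|\le10^{-5}R$ proves (12). ∎

### B.4 Proof of Theorem 6.2

Let $N=\min\{\lfloor n/2\rfloor,\lfloor1/\mu\rfloor\}$, and choose $\phi\in(0,\pi/2]$ with $\sin\phi=\sqrt{N\mu}$. On $N$ disjoint pairs of coordinates $(u_l,v_l)$, impose

$$\pm u_l\cos\phi+v_l\sin\phi\le0 .$$

Lowering every $v_l$ by $\theta(x)/\sin\phi$ makes any point $x$ feasible. Hence $d(x)\le\sqrt N\,\theta(x)/\sin\phi$, and (3) holds.

Start with every pair at $(0,1)$ and all other coordinates zero. The origin is feasible, and every feasible point has $\sum_lv_l\le0$. So $d(x_0)=\sqrt N$.

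A step changes one pair and does not increase its norm, by (8). All residuals therefore stay at most $1$, and each step lowers $\sum_lv_l$ by at most $2\sin\phi$. Every convex combination $z$ of $x_0,\dots,x_k$ thus satisfies

$$d(z)\ge\frac{N-2k\sin\phi}{\sqrt N}.$$

For this to be at most $\sqrt N/2$, we need $k\ge N/(4\sin\phi)=\frac14\sqrt{N/\mu}$. The claim follows from $N\ge\frac13\min\{n,1/\mu\}$ and $4\sqrt3<7$. ∎

### B.5 Proofs of Theorems 6.3 and 6.4

For $\delta=2$, summing (8) gives, for every $x$,

$$4\sum_{l<j}\rho_l\,r_{i_l}(x)=\|y_j-x\|^2-\|y_0-x\|^2 .$$

If $\|y_j-x_0\|>3R$ and $x\in\mathbb B(x_0,R)$, then $\|y_j-x\|>2R\ge\|y_0-x\|$. This proves the certificate claim. It also shows that $\|y_j-x_0\|>3R$ is impossible when $R=d(x_0)$. Theorem 6.3 therefore follows from Theorem 6.4.

Apply Lemma 5.2 with $\mathcal B=\mathbb B(x_0,3R)$ and $M=4R$, together with Lemma A.2. Both conclusions hold with probability at least $1-\beta-e^{-k/14}$. Work on this event and suppose that $y_0,\dots,y_k\in\mathcal B$.

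If the run halts at some $j<k$, then $f(z_k)=0$. Otherwise (5), with $\Delta=6R$ and $\eta=0$, gives $k^2/4\le18R^2t_k^2$. So $t_k=sk/(9R)$ with $s\ge1$. By (6) and $\log s\le s^2/5$,

$$t_k^2f(z_k)\le2+4n\log\frac{4kR}{\theta_0}+4n\log s+\log\frac1\beta\le s^2\Big(4n\log\frac{9kR}{\theta_0}+\log\frac1\beta\Big).$$

Dividing by $t_k^2$ gives (7). ∎

### B.6 Proof of Theorem 6.5

We first construct a test for a level $c$. Put $F=g-c$, and call the level *good* if $F(x^*)\le-\varepsilon$ for some $x^*\in\mathbb B(0,1)$. Steps 1–5 assume a good level. They find a point with $F\le\varepsilon$ with probability at least $3/4$.

**Step 1: the process.** Set

$$T=\lceil128n/\varepsilon\rceil^2,\qquad h=\frac1{4nT},\qquad\Gamma=8n\log T,\qquad\kappa=\frac{2\Gamma}{\varepsilon T}.$$

Since $\log T\le\sqrt T$, we have $\kappa\le1/8$. Start from $y_0=0$. In round $j=1,\dots,T$, do the following.

- Let $u_j=y_0+\dots+y_{j-1}$ and $z_j=u_j/j$. Let $\ell_j$ be the affine minorant of $F$ given by the oracle at $z_j$.
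- Draw $U_j$ uniformly from $[-h/2,h/2]^n$, and put $\rho_j=\ell_j(y_{j-1}+U_j)$.
- With probability $\kappa\rho_j^+$, *jump*: reflect $y_{j-1}+U_j$ in the hyperplane $\{\ell_j=0\}$, and let $y_j$ be the nearest point of $h\mathbb Z^n$. Otherwise set $y_j=y_{j-1}$.

Step 5 will show that most rounds need no query.

The slope of $\ell_j$ has norm at most $1$, and $\ell_j(x^*)\le-\varepsilon$. In particular the slope is nonzero whenever $\rho_j>0$. By (8), each reflection lowers the squared distance to $x^*$ by at least $4\varepsilon\rho_j$.

Adding $U_j$ and rounding each move the point by at most $1/(8T)$. All points of the process therefore stay in $\mathbb B(x^*,5/4)$, and the jump probabilities are less than $1$. These perturbations add less than $1$ in total to the squared distance. Hence

$$\sum_{j\text{ a jump}}\rho_j\le\frac1{2\varepsilon}. \tag{15}$$

**Step 2: there are few jumps.** Let $J$ be the number of jumps. The expectation of the left side of (15) is $\mathbb E\sum_j\kappa(\rho_j^+)^2$. By the Cauchy–Schwarz inequality,

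$$\mathbb EJ=\mathbb E\sum_j\kappa\rho_j^+\le\sqrt{\frac{\kappa T}{2\varepsilon}}=\frac{\sqrt\Gamma}\varepsilon. \tag{16}$$

**Step 3: counting states.** Let $Y=h\mathbb Z^n\cap\mathbb B(x^*,5/4)$. Fix $j$ and the value of $u_j$. This fixes $\ell=\ell_j$ and the transition probabilities $P(y,y')$ from $y_{j-1}=y$ to $y_j=y'$.

The reflection preserves volume and changes the sign of $\ell$. So the probabilities of jumping into $y'$, summed over all $y\in Y$, total at most $\kappa\,\mathbb E\,\ell(y'+U)^-$, where $U$ is distributed as $U_j$. This bound also holds when $\ell$ is constant, since then there are no jumps. As $\mathbb EU=0$, every $y'\in Y$ satisfies

$$\sum_{y\in Y}P(y,y')\le1-\kappa\,\mathbb E\,\ell(y'+U)^++\kappa\,\mathbb E\,\ell(y'+U)^-=1-\kappa\ell(y')\le e^{-\kappa\ell(y')}. \tag{17}$$

Put $\Sigma_j=\kappa\sum_{l=1}^j\ell_l(y_l)$ and

$$\nu_j(u,y')=\mathbb E\big[e^{\Sigma_j}\,\mathbf 1\{u_{j+1}=u,\ y_j=y'\}\big].$$

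The pair $(u,y')$ determines $u_j=u-y'$, and with it $\ell$ and $P$. Therefore

$$\nu_j(u,y')=e^{\kappa\ell(y')}\sum_{y\in Y}\nu_{j-1}(u-y',y)\,P(y,y').$$

Since $\nu_0\le1$, inequality (17) gives $\nu_j\le1$ for all $j$.

The pair $(u_{T+1},y_T)$ takes at most $(3(T+1)/h)^n(3/h)^n\le T^{6n}$ values. Thus $\mathbb E\,e^{\Sigma_T}\le T^{6n}$, and

$$\mathbb P(\Sigma_T>\Gamma)\le T^{-2n}\le\tfrac1{100}.$$

**Step 4: the average is accurate.** Since $(j+1)z_{j+1}=jz_j+y_j$, and each $\ell_j$ is a minorant that is exact at $z_j$,

$$\ell_j(y_j)\le(j+1)F(z_{j+1})-jF(z_j)\le\ell_{j+1}(y_j). \tag{18}$$

Sum the right inequality and use $F(z_1)=\ell_1(y_0)$. This gives $TF(z_T)\le\sum_{j=1}^T\ell_j(y_{j-1})$.

The difference $\ell_j(y_{j-1})-\ell_j(y_j)$ is zero unless round $j$ is a jump. At a jump it is at most $2\rho_j+1/(4T)$. On the event $\Sigma_T\le\Gamma$, inequality (15) gives

$$TF(z_T)\le\frac\Gamma\kappa+\frac1\varepsilon+\frac14\le\varepsilon T .$$

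**Step 5: skipping rounds.** Until the next jump, the iterate is a fixed point $y$, and the future averages $z_j$ are known. By (18), $\ell_j(y)$ is nondecreasing along these averages. Hence so is

$$\pi_j=\kappa\big(\ell_j(y)^++1/T\big)\in[\kappa/T,\,2\kappa].$$

Moreover, $\kappa\rho_j^+\le\pi_j$ for every value of $U_j$.

Round $\pi_j$ up to a power of two, $\bar\pi_j\le1/2$. This sequence takes $O(\log T)$ values, each on an interval of rounds. Process the intervals in order, finding the end of each by binary search with $O(\log T)$ queries.

Within an interval, mark each round independently with probability $\bar\pi_j$ by drawing geometric gaps. At a marked round, query the oracle, draw $U_j$, and jump with probability $\kappa\rho_j^+/\bar\pi_j$. Unmarked rounds need no query. After a jump, begin the procedure again from the next round. This simulates the process of Step 1 exactly.

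By Jensen's inequality, the conditional probability of a jump in round $j$ is at least $\kappa\ell_j(y_{j-1})^+$. Since $\bar\pi_j\le2\pi_j$, the expected number of marked rounds is at most $2\,\mathbb EJ+2\kappa$. By (16), the expected number of queries is

$$O\big((\mathbb EJ+1)\log^2T\big)=O\big(\sqrt n\,\varepsilon^{-1}\log^{5/2}T\big).$$

Stop the test if it exceeds ten times this bound, and check $F(z_T)\le\varepsilon$ with one more query. For a good level, the test succeeds with probability at least $1-\frac1{100}-\frac1{10}>\frac34$.

Between queries, the test stores the grid vectors $u$ and $y$ and a constant number of counters. This takes $O(n\log T)$ bits. The subgradient and $U_j$ are discarded before the next query.

**Step 6: finding the level.** At an arbitrary level, also declare failure if a step is undefined or if $\|y_j\|>3$. Neither happens at a good level. The bounds on queries and memory then hold at every level.

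Since $-2\le\min g\le1$, bisect the interval $[c_-,c_+]=[-2,1]$, starting with the stored point $0$. At each midpoint, repeat the test $O(\log\log(8/\varepsilon))$ times. If some run succeeds, move $c_+$ to the midpoint and store that run's point. Otherwise move $c_-$ to the midpoint. Stop when $c_+-c_-\le\varepsilon$.

The stored point always has $g\le c_++\varepsilon$. With probability at least $2/3$, no good level is rejected, and then $c_-<\min g+\varepsilon$. The stored point therefore has $g\le\min g+3\varepsilon$.

There are $O(\log(1/\varepsilon))$ levels, so the total number of queries is $O(\sqrt n\,\varepsilon^{-1}\log^4(n/\varepsilon))$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
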